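# Composite $L^p$-quantile regression, a Chernoff–Savage theorem and the minimax efficiency of finitely many levels

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Composite $L^p$-quantile regression (CLpQR) has a differentiable convex loss and needs only $2(p-1)$ moments of the error. Its efficiency has so far been studied through examples. We determine how much it must lose to least squares in the worst case. For each $1<p<2$ and each number $K$ of levels, we give explicit levels and weights that depend neither on the data nor on the error law. Their asymptotic relative efficiency is at least $1+\Delta^2-C_pK^{-(p-1)}$ for every error law with a bounded density and finite variance, where $\Delta$ vanishes only for normal errors. As $K\to\infty$ the method is therefore never less efficient than least squares, and it is strictly more efficient for every non-normal error. We also prove that no choice of $K$ levels and weights improves the order $K^{-(p-1)}$. In contrast, the worst-case efficiency is zero for every finite $K$ when $p=1$ or $p>2$. The guarantee carries over to oracle model selection. The proof links the curvature of the composite loss to the free energy of the one-dimensional Keller–Segel model.
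>
> **MSC2020 subject classifications.** Primary 62G20, 62J05; Secondary 62G35, 62J07.

## 1 Introduction

Penalized least squares can select variables and estimate their coefficients as accurately as if the true model were known, see Fan and Li (2001) [8] and Zou (2006) [21]. This oracle requires a finite error variance, and it can be very inefficient for non-normal errors. One would like a replacement that works under heavy tails and gives up almost nothing under any other error law.

Zou and Yuan (2008) [22] proposed composite quantile regression (CQR) for this purpose. They showed that its asymptotic relative efficiency (ARE) with respect to least squares exceeds 70% in the limit of infinitely many levels. That limit is the efficiency of the Wilcoxon procedure, whose sharp lower bound $108/125$ is due to Hodges and Lehmann (1956) [12]. Chernoff and Savage (1958) [5] proved that normal scores raise the bound to one, and Gastwirth and Wolff (1968) [10] gave a short proof. These guarantees concern piecewise linear losses and need an unbounded number of levels. Another line of work estimates the weights or the loss from the data, see Bradic et al. (2011) [2], Zhao and Xiao (2014) [20] and Feng et al. (2024) [9]. It requires learning features of the error density.

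The $L^p$-quantiles of Efron (1991) [7] and Chen (1996) [4] lie between the quantiles of Koenker and Bassett (1978) [15] and the expectiles of Newey and Powell (1987) [18], see also Daouia et al. (2019) [6]. Lin and Mou (2025) [17] used them to define CLpQR. They derived its asymptotic variance and compared it with CQR and least squares for two families of errors. They gave no counterpart of the 70% bound, and we know of none for $1<p<2$. The classical arguments do not apply. When $p=1$, the variance of the score is distribution-free and the curvature of the risk is a local functional of the density. Both facts fail when $p>1$.

This paper proves a Chernoff–Savage theorem for CLpQR in a form that holds for finitely many levels. Let $e_K(p)$ be the largest ARE that $K$ fixed levels and weights can guarantee over all error laws. We show that
$$
e_K(1)=0,\qquad 1-e_K(p)\asymp K^{-(p-1)}\quad(1<p<2),\qquad e_K(p)=0\quad(p>2),
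$$
and we give weights that attain the middle rate. This supplies a reason to take $1<p<2$. It is the only range in which a fixed composite loss can both tolerate infinite variance and come uniformly close to least squares.

Section 2 defines the estimator and states the efficiency results. Section 3 treats oracle estimation. The lemmas and proofs are in Section 4, and Section 5 concludes.

## 2 Weighted CLpQR and asymptotic relative efficiency

### 2.1 The estimator and its limit law

Consider the model $y_t=\mathbf x_t'\boldsymbol\beta^*+\varepsilon_t$, $t=1,\dots,T$, where $\boldsymbol\beta^*\in\mathbb R^m$ and the errors are i.i.d. copies of $\varepsilon\sim F$. Put $\alpha=p-1$ and
$$
\eta_\tau(s)=\tau s_+^p+(1-\tau)s_-^p,\qquad \varphi_\tau(s)=\tau s_+^\alpha-(1-\tau)s_-^\alpha .
$$
The $\tau$th $L^p$-quantile $b_\tau^*$ of $\varepsilon$ is the root of $E\varphi_\tau(\varepsilon-b)=0$.

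A *scheme* consists of levels $0<\tau_1<\dots<\tau_K<1$ and weights $\omega_1,\dots,\omega_K>0$. Its estimator is
$$
(\hat b_1,\dots,\hat b_K,\hat{\boldsymbol\beta})=\arg\min\sum_{k=1}^K\omega_k\sum_{t=1}^T\eta_{\tau_k}(y_t-b_k-\mathbf x_t'\boldsymbol\beta).\tag{2.1}
$$
Lin and Mou [17] use equal weights. For $p=1$ the weighted criterion goes back to Koenker (1984) [14].

**Assumption 2.1.** The predictors are nonrandom and centered, $m$ is fixed, and $T^{-1}\sum_t\mathbf x_t\mathbf x_t'$ converges to a positive definite matrix $\mathbf C$.

**Assumption 2.2.** $F$ has a bounded density and $E|\varepsilon|^{2(p-1)}<\infty$.

The following is the weighted form of Theorem 2.1 of [17].

**Proposition 2.1.** *Let $1<p\le2$ and $\psi(e)=\sum_k\omega_k\varphi_{\tau_k}(e-b^*_{\tau_k})$. Under Assumptions 2.1 and 2.2,*
$$
\sqrt T(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\xrightarrow{D}N(0,V\mathbf C^{-1}),\qquad V=\frac{E\psi(\varepsilon)^2}{\{E\psi'(\varepsilon)\}^2}.
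$$

### 2.2 The normal scheme

Let $1<p<2$ and $\theta=\pi\alpha$. We relabel the levels by
$$
c_+(u)=\frac{\sin\theta u}{\theta},\qquad c_-(u)=c_+(1-u),\qquad \tau(u)=\frac{c_+(u)}{c_+(u)+c_-(u)}.
$$
The map $\tau(\cdot)$ is an increasing bijection of $(0,1)$. Let $Z$ be standard normal with density $\phi$, let $z(u)$ be its $\tau(u)$th $L^p$-quantile, and put
$$
R_0(x)=\big|E(x-Z)_+^\alpha+e^{i\theta}E(Z-x)_+^\alpha\big|.
$$
Write $n=K+1$, $u_k=k/n$ and $k^*=\min(k,n-k)$. The *normal scheme* is
$$
\tau_k=\tau(u_k),\quad \omega_k=\{c_+(u_k)+c_-(u_k)\}w_k,\quad
w_k=\Big(1-\frac1{2k^*}\Big)\int_{z(u_k-1/(2n))}^{z(u_k+1/(2n))}\frac{dx}{R_0(x)}.\tag{2.2}
$$

**Remark 2.1.** The scheme depends only on $p$ and $K$, so no density, scale or bandwidth has to be estimated. As $p\downarrow1$, the integrals in (2.2) become increments of the normal quantile function, which are the weights behind normal scores.

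### 2.3 Asymptotic relative efficiency

Let $\mathcal F$ be the class of laws with a bounded density and finite variance $\sigma^2$. For $F\in\mathcal F$, the efficiency with respect to least squares is $\mathrm{ARE}(F)=\sigma^2/V$. It is invariant under changes of location and scale. Let $b(u)$ be the $\tau(u)$th $L^p$-quantile of $(\varepsilon-E\varepsilon)/\sigma$, and define
$$
\Delta(F)^2=\int_0^1\{b(u)-z(u)\}^2\,du .
$$

**Theorem 2.1.** *Let $1<p<2$. There is a constant $C_p$, depending only on $p$, such that the normal scheme satisfies*
$$
\mathrm{ARE}(F)\ \ge\ 1+\Delta(F)^2-C_pK^{-(p-1)}\tag{2.3}
$$
*for every $K\ge1$ and every $F\in\mathcal F$. Moreover, $\Delta(F)=0$ if and only if $F$ is normal. Hence $\liminf_{K\to\infty}\mathrm{ARE}(F)\ge1$, with equality if and only if $F$ is normal.*

**Remark 2.2.** No symmetry or unimodality is assumed, and $C_p$ does not depend on the bound for the density. If the variance is infinite but Assumption 2.2 holds, the same estimator is still $\sqrt T$-consistent by Proposition 2.1.

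To see whether (2.3) can be improved, define
$$
e_K(p)=\sup_{\text{schemes with at most }K\text{ levels}}\ \inf_{F\in\mathcal F}\ \mathrm{ARE}(F).
$$
For $p>2$ we use the same formula for $V$ and restrict $\mathcal F$ to laws with $2(p-1)$ moments. For $p=1$ we restrict it to positive continuous densities $f$ and read $E\psi'(\varepsilon)$ as $\sum_k\omega_kf(b^*_{\tau_k})$, as in [22].

**Theorem 2.2.**

1. *If $1<p<2$, there are $c_p,C_p>0$ such that, for all $K$,*
$$c_pK^{-(p-1)}\le 1-e_K(p)\le C_pK^{-(p-1)}.$$
*In this range every scheme has $\sup_F\mathrm{ARE}(F)=\infty$.*
2. *If $p=1$ or $p>2$, then $e_K(p)=0$ for all $K$.*
3. *If $p=2$, then $e_K(2)=1$, and only least squares itself attains this value.*

The method also gives a guarantee for the equal weights of [17]. It shows that they can be much worse than (2.2).

**Proposition 2.2.** *Let $1<p\le2$, $\tau_k=k/(K+1)$, $\omega_k=1/K$ and $W_K=K^{-1}\sum_k\min(\tau_k,1-\tau_k)$. Then*
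$$
\inf_{F\in\mathcal F}\mathrm{ARE}(F)\ge(p-1)^2(2W_K)^{4/p}\ge(p-1)^2\,2^{-4/p}.
$$
*The infimum equals $4W_K^2$ at $p=2$ and tends to this value as $p\uparrow2$. As $K\to\infty$, $4W_K^2\to1/4$.*

## 3 Oracle estimation

Let $\mathcal A=\{j:\beta_j^*\ne0\}$. Following [21, 22, 17], let $\tilde{\boldsymbol\beta}$ minimize the criterion in (2.1) plus the adaptive penalty $\lambda_T\sum_j|\beta_j|/\hat\beta_j^2$.

**Corollary 3.1.** *Let $1<p<2$, use the normal scheme, and suppose that Assumptions 2.1 and 2.2 hold. If $\lambda_T/\sqrt T\to0$ and $\lambda_T\sqrt T\to\infty$, then*

1. $P(\{j:\tilde\beta_j\neq0\}=\mathcal A)\to1$;
2. $\sqrt T(\tilde{\boldsymbol\beta}_{\mathcal A}-\boldsymbol\beta^*_{\mathcal A})\xrightarrow{D}N(0,V\mathbf C_{\mathcal{AA}}^{-1})$.

*When $\sigma^2<\infty$, the efficiency relative to the least squares oracle therefore satisfies (2.3).*

## 4 Proofs

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. The same applies to the constants in $\asymp$, unless a scheme has been fixed.

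**Proof of Proposition 2.1 and Corollary 3.1.** Put $b_k=b^*_{\tau_k}+a_k/\sqrt T$ and $\boldsymbol\beta=\boldsymbol\beta^*+\mathbf h/\sqrt T$. Let $Q_T(\mathbf a,\mathbf h)$ be the resulting increment of the criterion (2.1), divided by $p$. We have
$$
\frac{\eta_\tau(r-\delta)-\eta_\tau(r)}p=-\delta\varphi_\tau(r)+\int_0^\delta\{\varphi_\tau(r)-\varphi_\tau(r-s)\}\,ds,
$$
and the remainder lies in $[0,|\delta|^p]$. Assumption 2.1 gives $\max_t|\mathbf x_t|=o(\sqrt T)$, so the variance of the sum of the remainders is $o(1)$ times its mean. The function $x\mapsto E\varphi_\tau'(\varepsilon-x)$ is continuous because the density is bounded. Hence
$$
Q_T=-\mathbf a'\mathbf Y_T-\frac{\mathbf h'}{\sqrt T}\sum_t\mathbf x_t\psi(\varepsilon_t)+\frac12\sum_k\omega_kE\varphi'_{\tau_k}(\varepsilon-b^*_{\tau_k})(a_k^2+\mathbf h'\mathbf C\mathbf h)+o_P(1),
$$
where $\mathbf Y_T=O_P(1)$. By convexity this expansion is locally uniform, and the minimizer is within $o_P(1)$ of that of the quadratic (Hjort and Pollard [11]). The Lindeberg theorem gives the proposition.

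In these coordinates the $j$th penalty coefficient is proportional to $\lambda_T/(\sqrt T\hat\beta_j^2)$. It tends in probability to $0$ on $\mathcal A$ and to $\infty$ off $\mathcal A$. The increment of the penalty is thus at least $-o_P(1)|\mathbf h|$, so the penalized minimizer is $O_P(1)$. By convexity, $\nabla Q_T$ is $O_P(1)$ on compact sets. The optimality conditions then force $h_j=0$ for $j\notin\mathcal A$ with probability tending to one. On that subspace the increment of the penalty is locally $o_P(1)$, and the expansion gives both conclusions. $\Box$

We need three lemmas for Theorem 2.1. Let $0<\alpha<1$ and put
$$
\chi_u(s)=c_+(u)s_+^\alpha-c_-(u)s_-^\alpha,\qquad \ell_u(s)=s\chi_u(s).
$$
Then $\ell_u'=p\chi_u$, $c\le c_++c_-\le1$, and $0\le\chi_u(s+h)-\chi_u(s)\le h^\alpha$ for $h\ge0$.

For $X$ with law in $\mathcal F$, define
$$
A(x)=E(X-x)_+^\alpha,\qquad B(x)=E(x-X)_+^\alpha,\qquad M(\zeta)=E(\zeta-X)^\alpha\quad(\operatorname{Im}\zeta\ge0),
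$$
with arguments taken in $[0,\pi]$. The function $M$ is continuous, and it is analytic in the open half-plane. Its values lie in the sector $0\le\arg\le\theta<\pi$, and it has no zeros. On the real line write
$$
M(x)=B(x)+e^{i\theta}A(x)=R(x)e^{i\theta(1-U(x))},\qquad R>0.
$$
Equivalently,
$$
B=\frac{\theta}{\sin\theta}Rc_+(U),\qquad A=\frac{\theta}{\sin\theta}Rc_-(U).\tag{4.1}
$$
So $A+B\asymp R$, and $U$ is a continuous distribution function that increases strictly where $0<U<1$. The addition formula for the sine gives
$$
E\chi_u(X-x)=R(x)\frac{\sin\{\theta(u-U(x))\}}{\theta}.\tag{4.2}
$$
Thus the $\tau(u)$th $L^p$-quantile of $X$ is $b(u)=U^{-1}(u)$. Differentiating (4.2) in $x$ gives
$$
E\chi_u'(X-b(u))=R(b(u))\,U'(b(u)).\tag{4.3}
$$
We call a positive function on $(0,1)$ *tame* if its logarithm is $C$-Lipschitz as a function of $\log\{u/(1-u)\}$.

Part (a) of the next lemma is a formula of Markov–Krein type (Kerov [13]). It is familiar from the theory of stable random means, which begins with Lamperti [16] and is surveyed by Pitman [19]. We include the short proof.

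**Lemma 4.1.** *Suppose that $EX=0$ and $EX^2=1$.*

*(a) $\log M(\zeta)=\alpha\int_0^1\log(\zeta-b(u))\,du$ for $\operatorname{Im}\zeta>0$, and $\log R(x)=\alpha\int_0^1\log|x-b(u)|\,du$ for real $x$.*

*(b) $\int_0^1b^2=1-\alpha$, and $b$ determines the law of $X$.*

*(c) The functions $c_\pm$ and $R\circ b$ are tame. For $u<v$, $\{b(v)-b(u)\}^\alpha\ge cR(b(v))(v-u)$.*

Proof. (a) As $x\to\infty$ we have $A/B=O(x^{-2})$, so $1-U(x)=O(x^{-2})$. The left tail is similar, and hence $b$ is integrable. Both sides of the first identity are analytic. Their imaginary parts are bounded and have the same continuous boundary values $\theta(1-U)$, so the two sides differ by a constant. Both equal $\alpha\log(iy)+o(1)$ at $\zeta=iy$ as $y\to\infty$, so the constant is zero. The second identity follows from the real parts by monotone convergence.

(b) Take $\zeta=i/r$ in (a). As $r\downarrow0$,
$$
\frac\alpha2\int_0^1\log(1+r^2b^2)=\log|E(1+irX)^\alpha|=\frac{\alpha(1-\alpha)}2r^2+o(r^2).
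$$
Dividing by $r^2$ and using monotone convergence gives $\int b^2=1-\alpha$. By (a), $b$ determines $M$. Finally, $M'(iy)$ is a nonzero constant times the Laplace transform $\int_0^\infty e^{-yt}t^{-\alpha}Ee^{-itX}\,dt$, so $M$ determines the law.

(c) A nonnegative concave function $h$ on $[0,1]$ satisfies
$$
\frac{1-v}{1-u}\,h(u)\le h(v)\le\frac vu\,h(u)\qquad(0<u<v<1).\tag{4.4}
$$
Hence $c_\pm$ are tame. By (4.1), $(R\circ b)c_+$ increases and $(R\circ b)c_-$ decreases, so $R\circ b$ is tame. By (4.2),
$$
R(b(v))\frac{\sin\{\theta(v-u)\}}\theta=E\{\chi_u(X-b(u))-\chi_u(X-b(v))\}\le\{b(v)-b(u)\}^\alpha.\qquad\Box
$$

The subscript $0$ refers to $X=Z$. Put $\rho=U_0'$, $w(u)=z'(u)/R_0(z(u))$ and
$$
\kappa(x)=2\iint_{s<x<t}\frac{\rho(s)\rho(t)}{t-s}\,ds\,dt,\qquad S(x)=\int_x^\infty t\rho(t)\,dt .
$$
The density $\rho$ is even. So $\kappa$ and $S$ are nonnegative, with $\int\kappa=1$ and $\int S=\int_0^1z^2=1-\alpha$.

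**Lemma 4.2.** *(a) The density $\rho$ is bounded, $z'$ and $w$ are tame, and $z(1-1/n)\le C\sqrt{\log n}$.*

*(b) $\rho=\alpha\kappa+S$ almost everywhere.*

*(c) For every real $e$, $\displaystyle\int_0^1w(u)\ell_u(e-z(u))\,du=1+\frac p2(e^2-1)$.*

Proof. (a) Integration by parts in $B_0(x)=\int_0^\infty t^\alpha\phi(x-t)\,dt$ shows that $B_0$ solves $y''+xy'=\alpha y$. So does $A_0(x)=B_0(-x)$. Their Wronskian is therefore proportional to $\phi$. Since $\theta\rho=\sin\theta\,(A_0B_0'-A_0'B_0)/R_0^2$, we obtain
$$
\rho\propto\frac{\phi}{R_0^2},\qquad \frac{\rho'(x)}{\rho(x)}=-x-2\frac{R_0'(x)}{R_0(x)}.\tag{4.5}
$$
This is a density of the family studied by Askey and Wimp [1]. Now $R_0\asymp(1+|x|)^\alpha$ and $|R_0'|\le C$. Hence $|\rho'|/\rho\le C(1+|x|)$, and Mills' inequality gives $\min(U_0,1-U_0)\le C\rho/(1+|x|)$. It follows that
$$|(\log z')'(u)|=\frac{|\rho'(z(u))|}{\rho(z(u))^2}\le \frac C{\min(u,1-u)}.$$
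Together with (4.5) and Lemma 4.1(c), this proves (a).

(b) Let $h\in C_c^1(\mathbb R)$. By Lemma 4.1(a),
$$\operatorname{Re}\frac{M_0'}{M_0}(x+iy)=\alpha\int\frac{x-t}{(x-t)^2+y^2}\,\rho(t)\,dt.$$
Multiply by $2h(x)\rho(x)$, integrate, symmetrize and let $y\downarrow0$. The result is
$$
2\int h\rho\,\frac{R_0'}{R_0}=\alpha\iint\frac{h(t)-h(s)}{t-s}\rho(s)\rho(t)\,ds\,dt=\alpha\int h'\kappa .
$$
With (4.5) this gives $\int h'(\rho-\alpha\kappa-S)=0$. The integrable function $\rho-\alpha\kappa-S$ is thus constant, and so it is zero.

(c) The function $H(\zeta)=(\zeta-e)^\alpha/M_0(\zeta)$ equals $1-\alpha e/\zeta+O(|\zeta|^{-2})$ at infinity in the closed half-plane. On the real line, $\operatorname{Im}H(x)=\theta\chi_{U_0(x)}(e-x)/R_0(x)$, which has Gaussian decay. Cauchy's theorem on large half-discs gives $\int\operatorname{Im}H=\theta e$, that is,
$$\int_0^1 w(u)\chi_u(e-z(u))\,du=e.$$
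The integral in (c) therefore equals $pe^2/2$ plus a constant. By Stein's identity and (4.3),
$$E\ell_u(Z-z(u))=E\{Z\chi_u(Z-z(u))\}=E\chi_u'(Z-z(u))=1/w(u).$$
So the integral has mean one when $e=Z$, which fixes the constant. $\Box$

For the normal scheme, $\psi(e)=\sum_kw_k\chi_{u_k}(e-b_k)$, where from now on $b_k=b(u_k)$. The next lemma replaces the distribution-free variance that is available when $p=1$.

**Lemma 4.3.** *If $EX=0$ and $EX^2=1$, the normal scheme satisfies $E\psi(X)^2\le1$.*

Proof. For square-integrable $Y$ put
$$
N(Y)=\Big\{\sum_kw_k\min_aE\ell_{u_k}(Y-a)\Big\}^{1/p}.
$$
Each $\ell_u^{1/p}$ is sublinear. By Minkowski's inequality, $N$ is subadditive and positively homogeneous. It is also translation invariant.

By (4.4), $\ell_u\ge(1-1/(2k^*))\ell_{u_k}$ when $|u-u_k|\le1/(2n)$. If $Y$ has mean zero and variance one, then (2.2) and Lemma 4.2(c) give
$$N(Y)^p\le\int_0^1w(u)E\ell_u(Y-z(u))\,du=1.$$
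Hence $N(Y)\le\|Y\|_2$ for all $Y$.

Now take $Y=\psi(X)$ and $t>0$. The convexity of $\ell_{u_k}$ and the equations $E\chi_{u_k}(X-b_k)=0$ give the first inequality in
$$
N(X)^p+pt\|Y\|_2^2\le N(X+tY)^p\le\{N(X)+t\|Y\|_2\}^p .
$$
Letting $t\downarrow0$ yields $\|Y\|_2\le N(X)^{p-1}\le1$. $\Box$

**Proof of Theorem 2.1.** Let $X$ be the standardized error. Put $d_k=E\chi'_{u_k}(X-b_k)$ and $D=E\psi'(X)=\sum_kw_kd_k$. By Lemma 4.3, $\mathrm{ARE}\ge D^2\ge2D-1$. So (2.3) follows from
$$
D\ge1+\tfrac12\Delta^2-Cn^{-\alpha}.\tag{4.6}
$$
Since $\Delta^2\le4$, we may assume that $D\le3$ and $n\ge4$. Write $z_k=z(u_k)$ and, for $1\le k<K$,
$$
h_k=b_{k+1}-b_k,\qquad s_k=\frac{h_k}{z_{k+1}-z_k},\qquad r(u)=\frac{R(b(u))}{R_0(z(u))},\qquad g_k=\frac{r(u_{k+1})}{s_k}.
$$
In view of (4.3), $g_k$ compares the average curvature over the $k$th cell with its value under normality.

*Step 1: crude bounds.* If $u_k\in[1/4,3/4]$, then $w_k\ge c/n$. For these $k$, Jensen's inequality and tameness give
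$$d_k\ge cE|X-b_k|^{\alpha-1}\ge c\{E|X-b_k|^\alpha\}^{-(1-\alpha)/\alpha}\ge cR(b(1/2))^{-(1-\alpha)/\alpha}.$$
As $D\le3$, we get $R(b(1/2))\ge c$. The monotone functions $A$ and $B$ are equal at $b(1/2)$, so $R\ge c$ everywhere. Lemma 4.1(c) now gives
$$
b(v)-b(u)\ge c(v-u)^{1/\alpha}\qquad(u<v).\tag{4.7}
$$
By Lemma 4.1(b) and monotonicity, $|b(u)|$ and $|z(u)|$ are at most $\min(u,1-u)^{-1/2}$. Also $z_{k+1}-z_k\ge c/n$. Therefore
$$
|\log s_k|\le C\log n,\qquad|\log r(1/2)|\le C.\tag{4.8}
$$

*Step 2: a free energy inequality.* We claim that
$$
\frac1n\sum_{k<K}\log g_k\ge\tfrac12\Delta^2-C\frac{\log^2n}n.\tag{4.9}
$$
The continuous counterpart of the left side is a difference of two values of the Keller–Segel energy $\int U'\log U'+\alpha\iint\log|x-y|\,dU(x)dU(y)$. We apply Jensen's inequality along chords, as Calvez and Carrillo [3] do for that energy.

Let $s(x)=s_k$ on $[z_k,z_{k+1})$, and let $J=[z_1,z_K]$. For $u_1<u<v<u_K$ we have $b(v+1/n)-b(u-1/n)\ge\int_{z(u)}^{z(v)}s$. Hence
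$$
\log\{b(v+1/n)-b(u-1/n)\}-\log\{z(v)-z(u)\}\ge\frac1{z(v)-z(u)}\int_{z(u)}^{z(v)}\log s .
$$
Integrate over these pairs and multiply by $2\alpha$. The three terms are handled as follows.

- The shifted pairs fill the triangle $0<u<v<1$ except for the strip $v-u\le2/n$. By Lemma 4.1(a) and (4.7), the first logarithm contributes at most $\int_0^1\log R(b(u))\,du+Cn^{-1}\log n$.
- The pairs omitted from the second logarithm have a coordinate within $1/n$ of $0$ or $1$. By Lemma 4.1(a) and the bound on $|z|$, its integral is at least $\int_0^1\log R_0(z(u))\,du-Cn^{-1}\log n$.
- The right side gives $\alpha\int_J\kappa_J\log s$, where $\kappa_J$ is defined like $\kappa$ with both variables restricted to $J$. Here $0\le\kappa_J\le\kappa$ and $\int(\kappa-\kappa_J)\le4/n$.

Tameness of $r$ and (4.8) allow us to replace $\int_0^1\log r$ by its Riemann sum at a cost of $Cn^{-1}\log n$. Thus
$$
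\frac1n\sum_{k<K}\log r(u_{k+1})\ge\alpha\int_J\kappa\log s-C\frac{\log n}n.\tag{4.10}
$$
Moreover $n^{-1}\sum_k\log s_k=\int_J\rho\log s$. Subtracting this from (4.10) and using Lemma 4.2(b), we obtain
$$
\frac1n\sum_{k<K}\log g_k\ge-\int_JS\log s-C\frac{\log n}n.\tag{4.11}
$$

Let $\underline S$ equal the minimum of $S$ on each cell $[z_k,z_{k+1}]$. The oscillation of $S$ on a cell is at most $z_K/n$, so $\int_J(S-\underline S)\le Cn^{-1}\log n$. Since $S\le\rho$, we also have $\int_{J^c}S\le2/n$. Furthermore $S(z(u))=\int_u^1z$, and so
$$
\int_J\underline S\,s\le\int_0^1S(z(u))\,db(u)=\int_0^1bz=1-\alpha-\tfrac12\Delta^2,
$$
where the last equality uses Lemma 4.1(b). By (4.8) and $-\log s\ge1-s$,
$$
-\int_JS\log s\ge\int_J\underline S(1-s)-C\frac{\log^2n}n\ge\tfrac12\Delta^2-C\frac{\log^2n}n.
$$
With (4.11) this proves (4.9).

*Step 3: from cell averages to the levels.* By (4.2),
$$
\bar d_k:=\frac1{h_k}\int_{b_k}^{b_{k+1}}E\chi'_{u_k}(X-x)\,dx=\frac{R(b_{k+1})\sin(\theta/n)}{\theta h_k}.
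$$
A tame function varies by a factor of at most $e^{C/k^*}$ on $[u_k-1/(2n),u_{k+1}+1/(2n)]$. So $w_k$, $w_{k+1}$ and $(z_{k+1}-z_k)/R_0(z_{k+1})$ agree up to such factors, and
$$
e^{-C/k^*}g_k\le nw_k\bar d_k\le e^{C/k^*}g_k.\tag{4.12}
$$
Let $P_k=P(b_k<X<b_{k+1})$, and let $\vartheta_k\in[0,1]$ be the fraction of $\bar d_k$ contributed by this event.

If $X$ lies outside the cell, then $x\mapsto\chi'_{u_k}(X-x)$ is convex on the cell. Its average is then at most the mean of its two endpoint values. If $X$ lies inside, its average is
$$
h_k^{-1}\{c_+(u_k)(X-b_k)^\alpha+c_-(u_k)(b_{k+1}-X)^\alpha\}.
$$
This is at most $2/\alpha$ times the mean of the endpoint values, and it is also at most $h_k^{\alpha-1}$. Put $D_k=\frac n2(w_kd_k+w_{k+1}d_{k+1})$. Using $\chi'_{u_{k+1}}\ge e^{-C/k^*}\chi'_{u_k}$ and (4.12), we find
$$
D_k\ge e^{-C/k^*}g_k\max(1-\vartheta_k,\alpha/2),\qquad \vartheta_k\bar d_k\le P_kh_k^{\alpha-1}.\tag{4.13}
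$$
In particular $D_k\ge cg_k$. Fix $g^*$, depending only on $p$, such that $cg\ge1+\log g$ for $g>g^*$. Call $k$ *moderate* if $g_k\le g^*$. Applying $t\ge1+\log t$ to $t=e^{-C/k^*}g_k$ for moderate $k$, we get in all cases
$$
D_k\ge1+\log g_k-C/k^*-\vartheta_kg_k\,I(k\text{ is moderate}).\tag{4.14}
$$

*Step 4: the mass inside the cells.* We show that
$$
\frac1n\sum_{k\text{ moderate}}\vartheta_kg_k\le Cn^{-\alpha}.\tag{4.15}
$$
Divide the indices $k\ge n/2$ into blocks $\{k:\delta/2<1-u_k\le\delta\}$, where $\delta=1/2,1/4,\dots$. Within one block, tameness gives numbers $\bar w$ and $\bar R$ with $w_k\asymp\bar w$ and $R(b_k)\asymp R(b_{k+1})\asymp\bar R$. For moderate $k$, (4.12) gives $\bar d_k\le C/(n\bar w)$, and hence $h_k\ge c\bar w\bar R$. By (4.12) and (4.13),
$$
\frac{\vartheta_kg_k}n\le C\bar wP_kh_k^{\alpha-1}\le C\bar w^\alpha\bar R^{\alpha-1}P_k.\tag{4.16}
$$

Let $j$ be the first moderate index of the block. Choose $x\in[b_j,b_{j+1}]$ with $E\chi'_{u_j}(X-x)\le\bar d_j$. We have $c_+(u_j)\ge c$, and $A(x)\le A(b_j)\le C\delta\bar R$ by (4.1). Hölder's inequality gives
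$$
\sum_{k>j}P_k\le P(X>x)\le\big(E[(X-x)^{\alpha-1};X>x]\big)^\alpha A(x)^{1-\alpha}\le C(n\bar w)^{-\alpha}(\delta\bar R)^{1-\alpha}.
$$
By (4.16), the block contributes at most $g^*/n+Cn^{-\alpha}\delta^{1-\alpha}$ to (4.15). For $k<n/2$ the same argument applies with $u_k$, $c_-$, $B$ and the last moderate index of each block. There are $O(\log n)$ blocks and $\alpha<1$, so (4.15) follows.

Finally, $D\ge n^{-1}\sum_{k<K}D_k$. Combining (4.14), (4.9) and (4.15) proves (4.6).

By Lemma 4.1(b), $\Delta=0$ exactly for normal laws. For a normal law, Stein's identity and the Cauchy–Schwarz inequality give $\mathrm{ARE}\le1$. The last assertion of the theorem follows. $\Box$

**Proof of Theorem 2.2.** Let $1<p<2$. The upper bound on $1-e_K(p)$ is Theorem 2.1. For the lower bound, take any scheme and write it as $\tau_k=\tau(u_k)$ and $\omega_k=\{c_+(u_k)+c_-(u_k)\}w_k$, where $u_k$ and $w_k$ are now arbitrary. We construct a law whose density is depleted near its own $K$ $L^p$-quantiles. No constant in this construction depends on the scheme.

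*Step 1: reduction.* Let $\psi_0$ be the score under the standard normal law, and put $z_k=z(u_k)$ and $q_k=E\ell_{u_k}(Z-z_k)$. Scale the weights so that $\sum_kw_kq_k=E\{Z\psi_0(Z)\}=1$. By Stein's identity, the ARE at the normal law is $[1+E\{\psi_0(Z)-Z\}^2]^{-1}$. If $\psi_0(1)-\psi_0(-1)\le1$, then monotonicity of $\psi_0$ gives $E\{\psi_0(Z)-Z\}^2\ge c$, and we are done.

Suppose instead that $\psi_0(1)-\psi_0(-1)>1$. The increment $\chi_{u_k}(1-z_k)-\chi_{u_k}(-1-z_k)$ is always at most $2$. If $z_k>8$, it is at most $2c_-(u_k)\le q_k/2$, and the case $z_k<-8$ is symmetric. Hence
$$
\sum_{|z_k|\le8}w_k\ge\tfrac14.\tag{4.17}
$$

Consider laws with a density between $\phi/3$ and $3\phi$. Their ratio $B/A$ is within a factor $9$ of $B_0/A_0$. So there is $Q=Q(p)$ such that $|b_k|\le Q$ whenever $|z_k|\le8$. By (4.3), their functions $U$ are $C$-Lipschitz. They also satisfy
$$
E\{X\psi(X)\}=\sum_kw_k\min_aE\ell_{u_k}(X-a)\in[1/3,3].\tag{4.18}
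$$

*Step 2: a local perturbation.* For $0<\xi\le1/K$ and $v\in[0,1]$, let
$$
\gamma_v(t)=\xi^p\operatorname{Im}\{e^{i\theta(1-v)}(t+i\xi)^{-p}\}\,I(|t|\le1).
$$
We have $\int_{\mathbb R}(t+i\xi)^{-p}dt=0$, and $\int|t\gamma_v(t)|\,dt\le C\xi^p$ because $p<2$. So for Lipschitz $h$ on $[-1,1]$,
$$
\Big|\int h\gamma_v\Big|\le C\xi^p(\|h\|_\infty+\|h'\|_\infty).\tag{4.19}
$$
For $\zeta=x+i\xi$, direct integration gives
$$
\alpha\int_0^\infty s^{\alpha-1}(\zeta+s)^{-p}ds=\frac1\zeta,\qquad \alpha\int_0^\infty s^{\alpha-1}(\zeta-s)^{-p}ds=\frac{e^{-i\theta}}\zeta .
$$
Also $c_+(u)+e^{-i\theta}c_-(u)=\theta^{-1}\sin\theta\,e^{-i\theta(1-u)}$, and the truncation to $|t|\le1$ costs $O(\xi^p)$. Whenever $|u-v|\le C|x|$, it follows that
$$
\int\chi_u'(t-x)\gamma_v(t)\,dt=\frac{\sin\theta}\theta\,\xi^p\operatorname{Im}\frac{e^{i\theta(u-v)}}{x+i\xi}+O(\xi^p)=-\frac{\sin\theta}\theta\,\frac{\xi^{p+1}}{x^2+\xi^2}+O(\xi^p).\tag{4.20}
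$$
If in addition $|x|\le2$, integrate (4.20) from $x$ to the nearer of $\pm2$ and use (4.19) at that endpoint. This gives
$$
\int\chi_u(t-x)\gamma_v(t)\,dt=O(\xi^p).\tag{4.21}
$$

*Step 3: a fixed point.* Let $t_j$ run through $\xi\mathbb Z\cap[-Q-1,Q+1]$. For $a_j,v_j\in[0,1]$ put $G(e)=\sum_ja_j\gamma_{v_j}(e-t_j)$. This function is supported in $[-Q-2,Q+2]$, and $|G|\le C$ because $p>1$. Fix $\delta_0=\delta_0(p)>0$ such that $\delta_0|G|\le\phi/2$ always. Let $F$ have density proportional to $\phi+\delta_0G$. This density lies between $\phi/3$ and $3\phi$.

With $b_k$ and $U$ computed from $F$, the map
$$
(a_j,v_j)_j\longmapsto\Big(\big(1-\min_k|t_j-b_k|/\xi\big)_+,\ U(t_j)\Big)_j
$$
is a continuous map of a cube into itself. Take a fixed point, which exists by Brouwer's theorem. At this point $\sum_ja_j\le K$ and $|u_k-v_j|\le C|b_k-t_j|$. For every $k$ with $|z_k|\le8$, there is a $j$ with $|b_k-t_j|\le\xi/2$ and $a_j\ge1/2$.

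*Step 4: the loss of efficiency.* We claim that
$$
\int\{\chi'_{u_k}(e-b_k)-e\chi_{u_k}(e-b_k)\}\gamma_{v_j}(e-t_j)\,de\le C\xi^pE\ell_{u_k}(X-b_k)-c\,\xi^\alpha I(|b_k-t_j|\le\xi/2).
$$
If $|b_k-t_j|\le2$, then $E\ell_{u_k}(X-b_k)\ge c$. We write $e\chi_u(e-b)=\ell_u(e-b)+b\chi_u(e-b)$ and apply (4.19)–(4.21). If $|b_k-t_j|>2$, the expression in braces and its derivative are bounded on $[t_j-1,t_j+1]$ by $C|\chi_{u_k}(t_j-b_k)|$. This is at most $CE\ell_{u_k}(X-b_k)$, because the density is bounded below on that interval. So (4.19) applies, and the claim is proved.

Multiply the claim by $a_jw_k$ and sum. Stein's identity gives $\int(\psi'-e\psi)\phi=0$. With (4.17) and (4.18) we obtain
$$
E\psi'(X)-E\{X\psi(X)\}\le CK\xi^p-c\,\xi^\alpha.
$$
By (4.19), $\sigma^2\le1+CK\xi^p$. Since $E\psi(X)=0$, we have $E\{X\psi(X)\}\le\sigma\|\psi(X)\|_2$. Therefore
$$
\sqrt{\mathrm{ARE}(F)}\le\frac{\sigma^2E\psi'(X)}{E\{X\psi(X)\}}\le1-\xi^\alpha(c-CK\xi).
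$$
Taking $K\xi$ to be a sufficiently small constant proves $1-e_K(p)\ge cK^{-\alpha}$.

*The remaining assertions.* Fix $p>1$ and a scheme, and let $F_L=(1-L^{-p})N(0,1)+L^{-p}N(L,1)$. As $L\to\infty$, the $L^p$-quantiles and $E\psi'$ converge to their values under $N(0,1)$. Meanwhile $\sigma^2\asymp1+L^{2-p}$ and $E\psi^2\asymp1+L^{p-2}$. Thus $\mathrm{ARE}(F_L)\asymp L^{2-p}$, which tends to $\infty$ for $p<2$ and to $0$ for $p>2$.

For $p=1$, $E\psi^2$ does not depend on $F$. Add tall continuous spikes of small total area to the derivative of the normal quantile function at $\tau_1,\dots,\tau_K$. Every $f(b^*_{\tau_k})$ can then be made arbitrarily small while the variance stays bounded. Hence $e_K(1)=0$.

For $p=2$, least squares has $\mathrm{ARE}\equiv1$. At the normal law every scheme has $\mathrm{ARE}\le1$, with equality only if $\psi$ is linear. The slope of $\psi$ jumps by $\omega_k(2\tau_k-1)$ at the distinct points $b^*_{\tau_k}$. So equality forces the single level $1/2$. $\Box$

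**Proof of Proposition 2.2.** Define $N$ as in Lemma 4.3, with $K^{-1}\eta_{\tau_k}$ in place of $w_k\ell_{u_k}$. The levels average to $1/2$, so $N(Y)^p\le E|Y|^p/2\le\|Y\|_2^p/2$. The argument of that lemma gives $\|\psi(\varepsilon)\|_2\le2^{-1/p}N(\varepsilon)^{p-1}$.

Consider the measure on pairs $(k,e)$ given by $K^{-1}|\tau_k-I(e<b^*_{\tau_k})|\,dF(e)$. Its total mass is at least $W_K$. Jensen's inequality for the convex function $t^{(p-2)/p}$ gives $E\psi'(\varepsilon)\ge\alpha W_K^{2/p}N(\varepsilon)^{p-2}$. Since $N(\varepsilon)\le2^{-1/p}\sigma$, the first bound follows. The second holds because $W_K=\lfloor n^2/4\rfloor/\{n(n-1)\}\ge1/4$. This formula also shows that $W_K\to1/4$.

For $p=2$, let $F$ put mass $1-\xi$ uniformly on $[-\xi^2,\xi^2]$ and mass $\xi$ uniformly on $[-1,1]$. As $\xi\to0$, each $b^*_{\tau_k}$ with $\tau_k\ne1/2$ has exact order $\xi$ and the sign of $\tau_k-1/2$. Hence $E\psi'\to W_K$ and $\psi(e)=e/2+O(\xi)$ uniformly. As $\sigma^2\sim\xi/3$, we get $\mathrm{ARE}\to4W_K^2$. For each fixed $\xi$ the ARE is continuous in $p$, which gives the limit as $p\uparrow2$. $\Box$

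## 5 Conclusion

For every $1<p<2$, composite $L^p$-quantile regression can be weighted once and for all so that its worst-case loss against least squares is of order $K^{-(p-1)}$. This order cannot be improved. With enough levels the same weights give a strict gain at each non-normal error law, and they keep the weak moment requirement of the method. No finite number of levels gives a positive guarantee when $p=1$ or $p>2$.

The results assume a fixed number of predictors and i.i.d. errors. We have not evaluated the constants in Theorem 2.2. The limit of $K^{p-1}\{1-e_K(p)\}$, if it exists, would indicate how many levels to use in practice. The exact worst case for equal weights also remains open when $1<p<2$.

## References

[1] Askey, R. and Wimp, J. (1984). Associated Laguerre and Hermite polynomials. *Proc. Roy. Soc. Edinburgh Sect. A* 96, 15–37.

[2] Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. R. Stat. Soc. Ser. B* 73, 325–349.

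[3] Calvez, V. and Carrillo, J. A. (2012). Refined asymptotics for the subcritical Keller–Segel system and related functional inequalities. *Proc. Amer. Math. Soc.* 140, 3515–3530.

[4] Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* 29, 107–115.

[5] Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

[6] Daouia, A., Girard, S. and Stupfler, G. (2019). Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli* 25, 264–309.

[7] Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statist. Sinica* 1, 93–125.

[8] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

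[9] Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

[10] Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* 39, 2128–2130.

[11] Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

[12] Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.

[13] Kerov, S. (1998). Interlacing measures. *Amer. Math. Soc. Transl. Ser. 2* 181, 35–83.

[14] Koenker, R. (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.* 2, 323–325.

[15] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

[16] Lamperti, J. (1958). An occupation time theorem for a class of stochastic processes. *Trans. Amer. Math. Soc.* 88, 380–387.

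[17] Lin, F. and Mou, W. (2025). Composite $L^p$-quantile regression, near quantile regression and the oracle model selection theory. arXiv:2510.17325.

[18] Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

[19] Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

[20] Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.

[21] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

[22] Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* 36, 1108–1126.
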